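# A Short Proof of the Trade-Off between Monotonicity and Mind Changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lange and Zeugmann showed that, in learning indexed families from positive data, weakening a monotonicity demand can save arbitrarily many mind changes. Their result consists of five separations, concerning strong-monotonic, dual strong-monotonic, monotonic, dual monotonic and weak-monotonic inference.

We derive all five, with the original bounds, from one construction. A learner is run on a fixed text, and the language presented is cut at the steps at which the learner changes its mind. The argument treats all mind change bounds at once and needs no reduction of the halting problem. A variation gives a speed-up over exact weak-monotonic learning, a case that Lange and Zeugmann left open.

## 1. Introduction

In Gold's model [4], a learner receives the strings of an unknown language one at a time, and its hypotheses must converge to a correct description. Following Angluin [1], we draw the language from a family with uniformly decidable membership. Following Barzdin and Freivalds [2], we measure efficiency by the number of mind changes. Jantke [5] and Wiehagen [12] formalized in three ways the demand that successive hypotheses become more general, and Kapur [6] introduced the dual demands.

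Kinber [7] discovered that such demands can cost many mind changes in learning recursively enumerable languages (cf. also Kinber and Stephan [8]). Lange and Zeugmann [9] established this for indexed families (cf. also [10, 13]). Their main result, the arbitrarily large speed-up, is made up of Theorems 3.5, 3.9, 3.10, 3.12 and 3.14 of [9]. The first four are obtained by coding instances of the halting problem into the family, with more instances for larger speed-ups, and each is presented for one small mind change bound. The fifth uses a separate construction in stages, adapted from Kinber. We know of no later simplification.

Our starting point is the standard reason why the set of even numbers, together with the sets $\{0,2,\dots,2k,2k+1\}$, cannot be learned strong-monotonically (cf., e.g., [3]). When the learner conjectures the infinite set, its data still fit an incomparable language that branches off at that point. To defeat one learner making at most $n$ mind changes, only $n+1$ branches are needed, one for each of its successive hypotheses. With so few branches, a learner that is allowed one more mind change can pass them one by one. Thus the lower and the upper bound come from the same count.

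Several ingredients are borrowed. Cutting a language at a possibly infinite step count, and adding a common language of $a$'s in the monotonic case, are devices from [9]. Languages that switch from $a$'s to $b$'s and back occur in earlier separations of the monotonicity notions (cf. [11, 13]). Diagonalizing against a list of learners and punishing overgeneralization by a finite sublanguage goes back to [1]. In [9] it is used, following [7], together with the two-mind-change learner that we use in Section 3.4. Our contribution is the choice of the cut points, and a shape of languages that serves all five separations. No earlier theorem is used in the proofs.

## 2. Preliminaries

Let $\mathbb N=\{0,1,2,\dots\}$ and $\Sigma=\{a,b\}$. We write $\varepsilon$ for the empty string and $a^*$ for $\{a^y\mid y\in\mathbb N\}$. A ***text*** for $L\subseteq\Sigma^*$ is an infinite sequence of strings with range $L$. An ***indexed family*** $\mathcal L$ is a sequence of non-empty languages with uniformly decidable membership. A ***hypothesis space*** for $\mathcal L$ is a sequence $(H_j)_{j\in\mathbb N}$ of languages with uniformly decidable membership in which every member of $\mathcal L$ occurs. Tuples used as indices are tacitly coded as numbers.

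An ***inductive inference machine*** (IIM) is an algorithm that reads a text and may output a number after each string. In one computation step it reads at most one string and makes at most one output. When it outputs $j$, it ***conjectures*** $H_j$. An output is ***new*** if it is the first one or differs from its predecessor. Every new output except the first is a ***mind change***.

DEFINITION 2.1. ([2, 4]) *An IIM* ***identifies*** *$L$ if, on every text for $L$, it makes a last new output $j$, and $H_j=L$. We write $\mathcal L\in CLIM_n$ if some IIM identifies all members of $\mathcal L$ with respect to some hypothesis space, with at most $n$ mind changes on each of their texts. We write $\mathcal L\in ELIM_n$ if $\mathcal L$ itself can serve as the hypothesis space.*

DEFINITION 2.2. ([5, 6, 12]) *Consider consecutive conjectures $H,H'$ on a text for a member $L$ of $\mathcal L$, and let $D$ be the set of strings read when $H'$ is conjectured. Each demand below requires the stated condition for all such $L,H,H',D$.*

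| Demand | Condition | Dual condition |
|---|---|---|
| strong-monotonic ($SMON$) | $H\subseteq H'$ | $H'\subseteq H$ |
| monotonic ($MON$) | $H\cap L\subseteq H'$ | $H'\subseteq H\cup L$ |
| weak-monotonic ($WMON$) | $D\subseteq H\Rightarrow H\subseteq H'$ | $D\subseteq H\Rightarrow H'\subseteq H$ |

Imposing a demand in Definition 2.1 gives the types $CSMON_n$, $EMON_n$, and so on. A superscript $d$ marks the dual demand. The conditions in the first two rows are transitive, so they also hold for non-consecutive conjectures. An IIM that changes its mind only when its conjecture is ***refuted***, i.e., when $D\not\subseteq H$, satisfies both conditions in the last row.

## 3. Results

We first give the construction and then apply it to each demand. Theorem 3.1 below contains Theorems 3.5 and 3.10 of [9], Theorem 3.2 contains their Theorems 3.9 and 3.12, and Theorem 3.3 is their Theorem 3.14.

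### 3.1. The Construction

For $e\in\mathbb N$, let $T_e$ be the set of finite prefixes of the infinite word $a^ebbb\cdots$, and let $t^e$ be the text listing them by increasing length. For $e\le x\le\infty$ put

$$P(e,x)=\{w\in T_e\mid |w|\le x\},\qquad A(x)=\{w\in a^*\mid |w|\ge x\},$$

$$F(e,x)=P(e,x)\cup A(x).$$

Thus $F(e,e)=a^*$ and $F(e,\infty)=P(e,\infty)=T_e$. For finite $x$ we have

$$a^{x+1}\in \bigl(a^*\cap F(e,x)\bigr)\setminus T_e,\qquad a^eb^{x+1-e}\in T_e\setminus\bigl(a^*\cup F(e,x)\bigr).\tag{1}$$

Fix an effective list $(M_e,R_e)_{e\in\mathbb N}$ of all pairs consisting of an IIM, possibly partial, and a recursively enumerable subset of $\mathbb N\times\Sigma^*$. Let every pair occur infinitely often. The sets $R_e$ are needed only in Section 3.4.

Fix a number $m$, to be chosen in each application, and run $M_e$ on $t^e$. For $1\le i\le m$, the ***cut point*** $x_i=x_i(e)$ is the step at which $M_e$ makes its $i$th new output after step $e$. If there is no such step, then $x_i=\infty$. We also put $x_{m+1}=\infty$, so that

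$$e<x_1\le\dots\le x_{m+1}=\infty .$$

Simulating $y$ steps decides whether $x_i(e)\le y$. Hence membership in $P(e,x_i)$, $F(e,x_i)$ and $T_e\cup A(x_i)$ is decidable uniformly in $e$ and $i$. Together these languages form the hypothesis space for all our upper bounds with prefix $C$. Each is named by its kind and the pair $(e,i)$, so a learner can conjecture it without knowing $x_i$.

In its first $x\ge e$ steps on $t^e$, a machine reads only strings from $P(e,x)$. Therefore:

$(*)$ *Every language containing $P(e,x)$ has a text on which $M_e$ performs the same first $x$ steps as on $t^e$.*

All lower bounds come from the following lemma.

LEMMA 3.1. *Let $M$ identify every $T_e$ with at most $n$ mind changes. Assume either that $m=n+1$, or that $m=n$ and $M$ also identifies $a^*$. Then, for every sufficiently large $e$ with $M_e=M$, the machine $M$ on $t^e$ conjectures $T_e$ at some finite cut point $x_i$. In the second case it has conjectured $a^*$ before.*

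PROOF. For every $e$, the first $e$ steps of $M$ on the text $\varepsilon,a,a^2,\dots$ are also its first $e$ steps on $t^e$. So $M$ makes at most $n+1$ new outputs on $\varepsilon,a,a^2,\dots$. Take $e$ so large that all of them occur by step $e$ and none describes $T_e$. This is possible because the languages $T_e$ are distinct.

The last new output on $t^e$ describes $T_e$, and hence occurs after step $e$. There are at most $n+1$ new outputs on $t^e$. In the second case, one of them describes $a^*$ and occurs by step $e$. In both cases at most $m$ occur after step $e$, so the last one occurs at a cut point. □

For the upper bounds, call a string containing $b$ a ***$b$-string***. In a text for $P(e,x_i)$ or $F(e,x_i)$ a $b$-string must appear, since $x_i>e$, and it reveals $e$. Unless stated otherwise, our learners are silent until then. Afterwards they compute the ***rank***

$$r=\min\{i\mid \text{no $b$-string read so far is longer than } x_i\}.$$

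They also check whether a ***collision*** has occurred, i.e., whether two different strings of equal length have been read.

LEMMA 3.2. *Let $L$ be $P(e,x_k)$ or $F(e,x_k)$, where $k$ is the least index of the value $x_k$. On every text for $L$, the rank is non-decreasing and converges to $k$. A collision occurs if and only if $L=F(e,x_k)$ and $x_k<\infty$. In that case $k\le m$, and from the collision on, $r=k$ and $T_e$ is refuted.*

PROOF. The $b$-strings in $L$ have exactly the lengths $y$ with $e<y\le x_k$. This gives the assertion about the rank. The only possible colliding pair is $a^{x_k}$, $a^eb^{x_k-e}$, and it lies in $L$ exactly in the stated case. Its first string refutes $T_e$, and its second forces $r=k$. □

### 3.2. Strong-Monotonic and Dual Strong-Monotonic Inference

THEOREM 3.1. *For every $n\ge1$ there is an indexed family belonging to both*

$$(CSMON_{n+1}\cap EMON_1)\setminus CSMON_n\quad\text{and}\quad(CSMON^d_{n+1}\cap EMON^d_1)\setminus CSMON^d_n .$$

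PROOF. Let $m=n+1$, and let $\mathcal L$ consist of the languages $F(e,x_i)$ with $e\in\mathbb N$ and $1\le i\le m+1$. It contains every $T_e=F(e,x_{m+1})$.

*Claim 1.* $\mathcal L\in EMON_1\cap EMON_1^d\cap CSMON_{n+1}\cap CSMON^d_{n+1}$.

Consider three learners with the following conjectures.

| Learner | Before a collision | From a collision on |
|---|---|---|
| fast | $T_e$ | $F(e,x_r)$ |
| increasing | $P(e,x_r)$ | $F(e,x_r)$ |
| decreasing | $T_e\cup A(x_r)$ | $F(e,x_r)$ |

All entries equal $T_e$ when $x_r=\infty$. So, by Lemma 3.2, each learner identifies every member of $\mathcal L$.

The fast learner uses $\mathcal L$ as its hypothesis space. Its only possible mind change leads to the target language, so it is monotonic and dual monotonic.

As $x$ grows, $P(e,x)$ grows and $T_e\cup A(x)$ shrinks. Moreover, $P(e,x)\subseteq F(e,x)\subseteq T_e\cup A(x)$. Thus the increasing learner is strong-monotonic, and the decreasing learner is dual strong-monotonic. With $k$ as in Lemma 3.2, each makes at most $k\le m+1$ new outputs if no collision occurs, and at most $k+1\le m+1$ otherwise. This means at most $m=n+1$ mind changes.

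*Claim 2.* $\mathcal L\notin CSMON_n\cup CSMON^d_n$.

Let $M$ identify $\mathcal L$ with at most $n$ mind changes. By Lemma 3.1 and $(*)$, it conjectures $T_e$ on a text for some $F(e,x_i)$ with $x_i<\infty$. It must go on to conjecture $F(e,x_i)$. By (1), neither language contains the other, so $M$ violates both demands. □

### 3.3. Monotonic and Dual Monotonic Inference

Here it suffices to add one language.

THEOREM 3.2. *For every $n\ge2$ there is an indexed family belonging to both*

$$(EMON_{n+1}\cap EWMON_2)\setminus CMON_n\quad\text{and}\quad(EMON^d_{n+1}\cap EWMON^d_2)\setminus CMON^d_n .$$

PROOF. Let $m=n$, and let $\mathcal L$ consist of $a^*$ and the languages $F(e,x_i)$ with $e\in\mathbb N$ and $1\le i\le m+1$. Both learners below conjecture $a^*$ until a $b$-string appears. Thus they identify $a^*$ without a mind change.

*Claim 1.* $\mathcal L\in EWMON_2\cap EWMON_2^d$.

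Once a $b$-string has appeared, follow the fast learner. There are at most two mind changes. They abandon $a^*$ or $T_e$, and only after that conjecture has been refuted.

*Claim 2.* $\mathcal L\in EMON_{n+1}\cap EMON^d_{n+1}$.

Once a $b$-string has appeared, conjecture $F(e,x_r)$. By Lemma 3.2, the conjectures move forward along the sequence $a^*=F(e,e),F(e,x_1),\dots,F(e,x_k)$ and end at the target. This takes at most $k\le n+1$ mind changes.

The membership of a fixed string in $F(e,x)$ changes at most once as $x$ runs from $e$ to $\infty$. Hence, for $e\le x\le y\le x_k$,

$$F(e,x)\cap F(e,x_k)\ \subseteq\ F(e,y)\ \subseteq\ F(e,x)\cup F(e,x_k).$$

These are the monotonic and the dual monotonic condition.

*Claim 3.* $\mathcal L\notin CMON_n\cup CMON_n^d$.

Let $M$ identify $\mathcal L$ with at most $n$ mind changes. By Lemma 3.1 and $(*)$, it conjectures $a^*$ and later $T_e$ on a text for some $L=F(e,x_i)$ with $x_i<\infty$. Monotonicity would give $a^*\cap L\subseteq T_e$, and dual monotonicity would give $T_e\subseteq a^*\cup L$. Both contradict (1). □

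### 3.4. Weak-Monotonic Learning

We keep the cut points, but now use at most one of them for each $e$.

THEOREM 3.3. *For every $n\ge2$ there is an indexed family in $(ELIM_2\cap CWMON_{n+1})\setminus CWMON_n$.*

PROOF. Let $m=n+1$. Given $e$, search by dovetailing for a finite cut point $x_i$ such that the number $j$ output by $M_e$ on $t^e$ at step $x_i$ satisfies

$$\{j\}\times P(e,x_i+1)\subseteq R_e.\tag{2}$$

Let $\psi(e)$ be the first cut point found, if any. Then $\psi$ is partial recursive. Put $L_{e,s}=P(e,\psi(e))$ if $\psi(e)$ is found in fewer than $s$ steps, and $L_{e,s}=T_e$ otherwise. This defines an indexed family $\mathcal L$ with $L_{e,0}=T_e$.

*Claim 1.* $\mathcal L\in ELIM_2\cap CWMON_{n+1}$.

Once $e$ is known, perform one step of the search for each string read. If $\psi(e)$ has been found and all data lie in $P(e,\psi(e))$, conjecture this language as $L_{e,s}$ with the least possible $s$. Otherwise conjecture $L_{e,0}$. This learner identifies $\mathcal L$, and at worst it passes from $T_e$ to $P(e,\psi(e))$ and back.

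Every member of $\mathcal L$ has the form $P(e,x_k)$. By Lemma 3.2, the increasing learner identifies $\mathcal L$ with at most $n+1$ mind changes. It is strong-monotonic, and hence weak-monotonic.

*Claim 2.* $\mathcal L\notin CWMON_n$.

Suppose that $M$ witnesses $\mathcal L\in CWMON_n$ with respect to $(H_j)_{j\in\mathbb N}$. Choose a large $e$ with $M_e=M$ and $R_e=\{(j,w)\mid w\in H_j\}$. The cut point given by Lemma 3.1 satisfies (2), so $\psi(e)$ is defined. By (2) and $(*)$, on some text for $L=P(e,\psi(e))$ the machine conjectures a proper superset $H$ of $L$. No superset of $L$ is ever refuted on this text. Weak monotonicity therefore forces all later conjectures to contain $H$, and $M$ fails to identify $L$. □

This completes the proof of the five separations. In Section 4 of [9] it is asked whether exact and class preserving weak-monotonic learning also admit an arbitrarily large speed-up. The following variation shows that they do.

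THEOREM 3.4. *For every $n\ge3$ there is an indexed family in $(ELIM_3\cap EWMON_{n+2})\setminus CWMON_n$.*

PROOF. In the preceding construction, replace $x_i+1$ by $x_i+2$ in (2), and replace $P(e,\psi(e))$ by $Q_e=P(e,\psi(e)+1)$. Add all languages $F(e,x_i)$ to the family. The proof of Claim 2 applies with $L=Q_e$.

For $ELIM_3$, follow the fast learner, but conjecture $Q_e$ whenever $\psi(e)$ has been found and all data lie in $Q_e$. At worst the conjectures are $T_e,Q_e,T_e,F(e,x_k)$.

For $EWMON_{n+2}$, let $\ell$ be the length of the longest $b$-string read. Conjecture $F(e,x_r)$, except when $r>1$, $\ell=x_{r-1}+1$ and no collision has occurred. In this exceptional situation, conjecture $Q_e$ if $\psi(e)$ has been found and equals $x_{r-1}$, and output nothing otherwise.

On a text for $Q_e$, the exceptional situation eventually holds forever, with $x_{r-1}=\psi(e)$. On a text for $F(e,x_k)$ it eventually fails forever. So the learner identifies the family. It abandons $F(e,x_r)$ only after the rank has grown. It abandons $Q_e$ only after a collision or a $b$-string longer than $\psi(e)+1$. Thus only refuted conjectures are abandoned, and none is resumed. There are at most $m+2$ new outputs, hence at most $n+2$ mind changes. □

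## 4. Conclusions and Open Problems

The five speed-ups have a common cause. A learner with few mind changes must conjecture $T_e$ at a cut point, and the family then contains a language on which the learner violates the demand. Regular languages over two letters suffice. Moreover, the lower bounds in Theorems 3.1 and 3.2 never test membership in a hypothesis. They therefore hold for every assignment of languages to outputs, effective or not.

We have not tried to optimize the constants in Theorem 3.4. The construction also gives no lower bound for dual weak-monotonic learners, which may retreat from $T_e$ to a sublanguage. The question from [9], whether dropping that demand ever saves mind changes, is not settled here.
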